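\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TCMF}{\texttt{TCMF}}
\newcommand{\JIMF}{\texttt{JIMF}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rn}[1]{\lVert #1\rVert_{\mathrm{row}}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\rmin}{\rho_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{A Least-Squares Proof of the Convergence of\\ Triple Component Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triple component matrix factorization (\TCMF) splits $N$ data matrices into shared low-rank parts, source-specific low-rank parts, and sparse outliers. Shi, Fattahi, and Al Kontar proved that it converges linearly in the entrywise norm by expanding the solution of a Karush--Kuhn--Tucker system into an infinite series. We give a short, self-contained proof that uses neither the system nor the series. A minimizer of the inner problem fits the data at least as well as two explicit competitors, which locates its column spaces. Each row of each of its factors then solves a linear regression, which controls the individual entries. The argument proves the whole theorem, including inexact inner solves, and lowers the power of the condition number in the sparsity requirement from $20$ to $8$. A small variation relaxes that requirement from $\mathcal O(\theta/(\mu^4r^2))$ to $\mathcal O(\sqrt\theta/(\mu^2r^{3/2}))$, where $\theta$, $\mu$, and $r$ are the misalignment, incoherence, and rank.
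\end{abstract}

\section{Introduction}

Data gathered from related sources often contain some patterns that all sources share and others that belong to one source alone. Least-squares factorizations can separate the two kinds \citep{jive,perpca}, but a few grossly corrupted entries can ruin the fit. For a single matrix, robust PCA removes such entries provably \citep{candes,altproj}.

\citet{tcmf} joined these two lines of work. Their algorithm, \TCMF, alternates between hard thresholding and a least-squares fit of the shared and unique parts. Their main theorem states that all three components are recovered at a linear rate.

The algorithm takes a few lines to describe, but its analysis is long. The proof derives the Karush--Kuhn--Tucker (KKT) conditions of the fit, bounds the spectra of several multiplier matrices, expands the solution into a series of matrix products, and estimates sixteen error terms. To our knowledge, it is the only proof available. This prompts the following question.

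\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering Question: Can the convergence of \TCMF\ be proved without solving the optimality conditions of its inner problem?}}
\end{center}

We show that it can. The tools are the triangle inequality, elementary facts about singular values, and the fact that a linear regression is an orthogonal projection.

\section{Problem Statement}
\label{sec:problem}

We observe $N$ matrices of size $n_1\times n_2$,
\begin{equation}
\label{eq:model}
M_i=L^\star_{i,g}+L^\star_{i,l}+S^\star_i,\qquad
L^\star_{i,g}=H_g\Sigma_{i,g}W_{i,g}^T,\qquad
L^\star_{i,l}=H_{i,l}\Sigma_{i,l}W_{i,l}^T .
\end{equation}
The last two expressions are compact singular value decompositions of ranks $r_1$ and $r_2$, and $H_g^TH_{i,l}=0$. We call $L^\star_{i,g}$ the global component, $L^\star_{i,l}$ the local component, and $S^\star_i$ the noise. Put $r=r_1+r_2$ and $\bar n=\sqrt{n_1n_2}$.

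The sum $L^\star_i=L^\star_{i,g}+L^\star_{i,l}$ has $r$ nonzero singular values, all in $[\smin,\smax]$, and we write $\kappa=\smax/\smin$. The statement in \citet{tcmf} leaves it implicit that the rank is exactly $r$. Their proof uses this, and the components are not identifiable without it (Appendix~\ref{app:examples}).

The norms $\norm{\cdot}$, $\norm{\cdot}_F$, and $\norm{\cdot}_\infty$ are the operator (or Euclidean) norm, the Frobenius norm, and the largest absolute entry. The vector $e_j$ is the $j$th standard basis vector.

\subsection{Challenges}

\underline{\textit{Challenge 1: The fit must be controlled entry by entry.}} Thresholding needs an $\ell_\infty$ bound for every source, with no loss in $N$, $n_1$, or $n_2$. The fit minimizes a sum over all entries of all sources and has no closed form. Our approach is to freeze most of the variables at their optimal values and use the optimality of the rest.

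\medskip\noindent
\underline{\textit{Challenge 2: An inexact solver controls only a sum.}} The inner solver approximates the sum of the global and local components, while the theorem concerns each one separately. We handle this by viewing the solver's output as an exact fit to itself and applying the same stability bound a second time.

\subsection{Summary of Contributions}

\textbf{A short proof.} Section~\ref{sec:convergence} proves the convergence theorem in full. It rests on one stability lemma, whose only assumption on the perturbation is a bound on the lengths of its rows and columns. No result from earlier work on this model is invoked.

\medskip\noindent
\textbf{A wider guarantee.} The constants are explicit, and the sparsity requirement involves $\kappa^8$ where the original involves $\kappa^{20}$. Appendix~\ref{app:wider} also improves the dependence on misalignment, incoherence, and rank.

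\medskip
Section~\ref{sec:related} discusses earlier work and the ideas taken from it. Sections~\ref{sec:conditions} and~\ref{sec:algorithm} recall the assumptions and the algorithm, and Section~\ref{sec:convergence} contains the theorem and its proof.

\section{Related Work}
\label{sec:related}

\textbf{Robust PCA.} \citet{altproj} analyze alternating thresholding and truncated SVD for one matrix, using a series expansion of the perturbed eigenvectors. Our outer induction, which keeps the estimated support inside the true one while the threshold falls, is theirs, in the form used by \citet{tcmf}. \citet{ge} show that a truncated SVD remains incoherent under a sparse perturbation. \citet{lyu} prove local linear convergence of a related single-matrix scheme under a contraction hypothesis.

\medskip\noindent
\textbf{Joint and individual feature extraction.} The least-squares formulation goes back to \citet{jive}. \citet{perpca} introduce the misalignment condition and bound the Frobenius error of the fitted subspaces, averaged over sources. The first half of Step~1 in Section~\ref{sec:lemma} is a version of their bound, which we prove directly. \citet{yangma} study a spectral estimator of the shared subspace under Gaussian noise, and they state the rank condition of Section~\ref{sec:problem} explicitly.

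\medskip\noindent
\textbf{Entrywise bounds from regression.} The closest precedent for our method is \citet{chenli}. For a single matrix with random noise, they upgrade a Frobenius bound to an entrywise bound by solving one regression per row and per column. They also observe that a joint optimizer has already carried out this refinement. Regression steps play related roles in \citet{jain} and \citet{chernozhukov}. We apply this idea to deterministic perturbations of a model in which one block of coefficients is shared by all sources. The extra work is to pass from averages over sources to bounds for each source without losing a factor of $\sqrt N$.

\section{Identifiability Conditions}
\label{sec:conditions}

We use the three conditions of \citet{tcmf} and record what we need from each.

\subsection{Sparsity}

\begin{definition}[$\alpha$-sparsity]
An $n_1\times n_2$ matrix is $\alpha$-sparse when no row has more than $\alpha n_2$ nonzero entries and no column has more than $\alpha n_1$.
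\end{definition}

If $E$ is $\alpha$-sparse, the entries in any row or column of $E$ have root mean square at most $\sqrt\alpha\,\norm{E}_\infty$. The main proof uses sparsity only in this way.

\subsection{Incoherence}

\begin{definition}[$\mu$-incoherence]
An $n\times k$ matrix is $\mu$-incoherent when each of its rows has length at most $\mu\sqrt{k/n}$.
\end{definition}

For a matrix $A$ with $n$ rows, define $\rn{A}=\sqrt n\,\max_j\norm{A^Te_j}$. Then
\begin{equation}
\label{eq:rownorm}
\norm{A}\le\norm{A}_F\le\rn{A},\qquad
\rn{AC}\le\rn{A}\norm{C},\qquad
\bar n\,\norm{AB^T}_\infty\le\rn{A}\rn{B},
\end{equation}
where in the last inequality $A$ has $n_1$ rows and $B$ has $n_2$ rows.

Write $L^\star_i=U^\star_iV_i^{\star T}$ with
\[
U^\star_i=[H_g,\;H_{i,l}],\qquad V^\star_i=[W_{i,g}\Sigma_{i,g},\;W_{i,l}\Sigma_{i,l}] .
\]
The columns of $U^\star_i$ are orthonormal, so the singular values of $V^\star_i$ lie in $[\smin,\smax]$. In particular, $\norm{\Sigma_{i,g}}$ and $\norm{\Sigma_{i,l}}$ are at most $\smax$. If $H_g$, $H_{i,l}$, $W_{i,g}$, and $W_{i,l}$ are $\mu$-incoherent, then with $m=\mu\sqrt r\ge1$,
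\begin{equation}
\label{eq:incoh}
\rn{U^\star_i}\le m,\qquad \rn{V^\star_i}\le m\smax .
\end{equation}
By \eqref{eq:rownorm}, all entries of $L^\star_i$, $L^\star_{i,g}$, and $L^\star_{i,l}$ are bounded in absolute value by
\begin{equation}
\label{eq:lambda1}
\lambda_1:=m^2\smax/\bar n .
\end{equation}

\subsection{Misalignment}

Let $P=H_gH_g^T$, $P_i=H_{i,l}H_{i,l}^T$, and $Q_i=P+P_i$.

\begin{definition}[$\theta$-misalignment]
For $\theta\in(0,1)$, the local subspaces are $\theta$-misaligned when $\frac1N\sum_iP_i\preceq(1-\theta)I$.
\end{definition}

Multiplying this inequality on both sides by $I-P$ gives $\frac1N\sum_iP_i\preceq(1-\theta)(I-P)$. Equivalently,
\begin{equation}
\label{eq:misalign}
\theta(I-P)\preceq\frac1N\sum_{i=1}^N(I-Q_i).
\end{equation}

\section{Algorithm}
\label{sec:algorithm}

Given data $Y_1,\dots,Y_N$, the inner problem of \TCMF\ is
\begin{equation}
\label{eq:inner}
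\min\ \sum_{i=1}^N\norm{Y_i-U_gV_{i,g}^T-U_{i,l}V_{i,l}^T}_F^2
\quad\text{subject to}\quad U_g^TU_{i,l}=0\ \text{ for all } i,
\end{equation}
where $U_g$ and $V_{i,g}$ have $r_1$ columns, and $U_{i,l}$ and $V_{i,l}$ have $r_2$. We call $U_gV_{i,g}^T$ and $U_{i,l}V_{i,l}^T$ the \emph{components} of a feasible point, and their sum its \emph{fit}.

The constraint does not restrict the possible fits, because the part of $U_{i,l}V_{i,l}^T$ in the column space of $U_g$ can be moved into the global term. Hence \emph{a global minimizer of \eqref{eq:inner} is also a global minimizer of the unconstrained problem}.

\begin{definition}[$\epsilon$-optimality]
A feasible point of \eqref{eq:inner} is $\epsilon$-optimal when its fits differ from those of some global minimizer by at most $\epsilon$ in every entry.
\end{definition}

As in \citet{tcmf}, \JIMF\ denotes any subroutine that returns such a point. The operator $\mathrm{Hard}_\lambda$ sets entries of absolute value at most $\lambda$ to zero and keeps the others. \TCMF\ starts from $X_{i,0}=0$ and performs the following for $t=1,2,\dots$
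\begin{enumerate}
\item Set $\hat S_{i,t}=\mathrm{Hard}_{\lambda_t}(M_i-X_{i,t-1})$ for every $i$.
\item Run \JIMF\ on $Y_i=M_i-\hat S_{i,t}$. Denote the components of its output by $X_{i,g,t}$ and $X_{i,l,t}$, and their sum by $X_{i,t}$.
\item Set $\lambda_{t+1}=\rho\lambda_t+\epsilon$.
\end{enumerate}

\section{Convergence Analysis}
\label{sec:convergence}

All our bounds are expressed through the constant
\[
K=\frac{160\,\kappa^4\mu^2r}{\sqrt\theta}.
\]

\begin{theorem}[Convergence of \TCMF]
\label{thm:main}
In model \eqref{eq:model}, suppose that
\begin{itemize}
\item the matrices $H_g$, $H_{i,l}$, $W_{i,g}$, and $W_{i,l}$ are $\mu$-incoherent;
\item the local subspaces are $\theta$-misaligned;
\item every $S^\star_i$ is $\alpha$-sparse, where $\alpha>0$ and $\rmin:=2K\sqrt\alpha<1$.
\end{itemize}
Run \TCMF\ with $\lambda_1$ as in \eqref{eq:lambda1}, $\rmin\le\rho<1$, and $0\le\epsilon\le(1-\rho)\lambda_1$. Then for all $i$ and all $t\ge1$,
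\begin{gather}
\supp\hat S_{i,t}\subseteq\supp S^\star_i,\qquad \norm{\hat S_{i,t}-S^\star_i}_\infty\le2\lambda_t,\label{eq:thmS}\\
\norm{X_{i,t}-L^\star_i}_\infty\le\lambda_{t+1},\label{eq:thmL}\\
\max\bigl\{\norm{X_{i,g,t}-L^\star_{i,g}}_\infty,\ \norm{X_{i,l,t}-L^\star_{i,l}}_\infty\bigr\}\le K^2\lambda_{t+1}+K\sqrt{n_1}\,\epsilon.\label{eq:thmC}
\end{gather}
The term $K\sqrt{n_1}\,\epsilon$ can be omitted when $\epsilon\le\smin/(4\bar n)$.
\end{theorem}

The recursion for the thresholds gives
\[
\lambda_t\le\lambda_1,\qquad \lambda_t\le\lambda_1\rho^{t-1}+\frac{\epsilon}{1-\rho}.
\]
The global, local, and sparse errors are therefore bounded by $C_{g,1}\rho^t+C_{g,2}\epsilon$, $C_{l,1}\rho^t+C_{l,2}\epsilon$, and $C_{s,1}\rho^t+C_{s,2}\epsilon$, with
\[
C_{g,1}=C_{l,1}=K^2\lambda_1,\quad
C_{g,2}=C_{l,2}=\frac{K^2}{1-\rho}+K\sqrt{n_1},\quad
C_{s,1}=\frac{2\lambda_1}{\rho},\quad
C_{s,2}=\frac2{1-\rho}.
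\]
The sparsity condition reads $\alpha<\theta/(320^2\kappa^8\mu^4r^2)$, and $\rmin=320\kappa^4\sqrt\alpha\,\mu^2r/\sqrt\theta$. This is the main theorem of \citet[Section~6]{tcmf}, together with the additional claims of the formal version in their appendix, where the factor $1/(1-\rho)$ also appears.

No constant depends on $N$ or on the size of the outliers. The factor $\sqrt{n_1}$ is present only for coarse inner solves, and Appendix~\ref{app:examples} shows that it is then unavoidable.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:theorem}

The theorem follows from one stability property of the inner problem, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}[Entrywise stability]
\label{lem:key}
Assume the incoherence and misalignment conditions of Theorem~\ref{thm:main}. Let $Y_i=L^\star_i+E_i$, where every row and every column of every $E_i$ has root mean square at most $s$, and $s\le\lambda_1/K$. Then the components $\hat L_{i,g},\hat L_{i,l}$ and fits $\hat L_i$ of any global minimizer of \eqref{eq:inner} satisfy
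\[
\max\bigl\{\norm{\hat L_i-L^\star_i}_\infty,\ \norm{\hat L_{i,g}-L^\star_{i,g}}_\infty,\ \norm{\hat L_{i,l}-L^\star_{i,l}}_\infty\bigr\}\le Ks,
\qquad \sigma_r(\hat L_i)\ge\smin/2 .
\]
\end{lemma}

\paragraph{Step 1: Thresholding.}
Suppose that $\norm{X_{i,t-1}-L^\star_i}_\infty\le\lambda_t$ for all $i$. For $t=1$ this is \eqref{eq:lambda1}. The matrix being thresholded is $S^\star_i+(L^\star_i-X_{i,t-1})$. Outside the support of $S^\star_i$, its entries are at most $\lambda_t$ in size and are set to zero. Thresholding moves each entry by at most $\lambda_t$, so $E_i:=S^\star_i-\hat S_{i,t}$ satisfies $\norm{E_i}_\infty\le2\lambda_t$. This proves \eqref{eq:thmS}, and shows that $E_i$ is $\alpha$-sparse.

\paragraph{Step 2: Contraction.}
The input to \JIMF\ is $L^\star_i+E_i$. Lemma~\ref{lem:key} applies with $s=2\sqrt\alpha\,\lambda_t$, since $Ks=\rmin\lambda_t\le\lambda_1$. With $\epsilon$-optimality, it gives
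\[
\norm{X_{i,t}-L^\star_i}_\infty\le\rmin\lambda_t+\epsilon\le\lambda_{t+1}.
\]
This proves \eqref{eq:thmL} and closes the induction.

\paragraph{Step 3: Separating the components.}
Suppose first that $\lambda_{t+1}\le\lambda_1/K$. For the data $Y_i=X_{i,t}$, the output of \JIMF\ has zero residual, so it is a global minimizer of \eqref{eq:inner}. By \eqref{eq:thmL}, Lemma~\ref{lem:key} applies with $s=\lambda_{t+1}$ and bounds both component errors by $K\lambda_{t+1}$.

Now suppose that $\lambda_1<K\lambda_{t+1}$. Here a crude bound is enough. Write $X=X_{i,t}$, so that $\norm X_\infty\le2\lambda_1$. By the orthogonality constraint, each component of the output equals $\Pi X$, where $\Pi$ is the orthogonal projector onto the column space of its left factor. The true components have entries at most $\lambda_1$ in size.
\begin{itemize}
\item If $\epsilon>\smin/(4\bar n)$, then $\lambda_1\le4\kappa m^2\epsilon$. The entries of $\Pi X$ are bounded by the column lengths of $X$, hence by $2\sqrt{n_1}\lambda_1$. The error is at most $3\sqrt{n_1}\lambda_1\le K\sqrt{n_1}\,\epsilon$.
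\item If $\epsilon\le\smin/(4\bar n)$, the singular value bound from Step~2's use of the lemma gives $\sigma_r(X)\ge\smin/2-\bar n\epsilon\ge\smin/4$. So $X$ has rank $r$, and its column space contains the range of $\Pi$. With $X^+$ the pseudoinverse, we have $\Pi X=X(X^+\Pi)X$, and therefore
\[
\norm{\Pi X}_\infty\le2\sqrt{n_2}\lambda_1\cdot\frac4\smin\cdot2\sqrt{n_1}\lambda_1=16\kappa m^2\lambda_1 .
\]
The error is at most $17\kappa m^2\lambda_1\le K\lambda_1\le K^2\lambda_{t+1}$.
\end{itemize}
This proves \eqref{eq:thmC} and the last sentence of the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sec:lemma}

Rescale so that $\smin=1$ and $\smax=\kappa$, and put $\tau=\bar ns/\sqrt\theta$. The hypotheses say that $\rn{E_i}$ and $\rn{E_i^T}$ are at most $\sqrt\theta\,\tau$, and that $\tau\le1/(160\kappa^3)$. We use only the following consequences of the first of these:
\begin{gather}
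\norm{E_i}_F\le\sqrt\theta\,\tau,\label{eq:noiseF}\\
\norm{E_i}\le\tau,\qquad \rn{E_i}\le m\tau,\qquad \rn{E_i^T}\le m\tau.\label{eq:noiseR}
\end{gather}
Fix a global minimizer and let $D_i=\hat L_i-L^\star_i$. Its residuals are $E_i-D_i$.

\paragraph{Step 1: Two comparisons locate the column spaces.}
Choose an orthogonal projector $\hat P$ of rank $r_1$ whose range contains the columns of the minimizer's global left factor. Choose an orthogonal projector $\hat Q_i\succeq\hat P$ of rank $r$ whose range also contains the columns of its $i$th local left factor. Then $\hat Q_i\hat L_i=\hat L_i$.

For orthogonal projectors of equal rank, let $d(A,B)=\norm{A-B}_F/\sqrt2$. Its standard properties are recalled in Lemma~\ref{lem:proj}. Since the singular values of $V^\star_i$ are at least $1$,
\begin{equation}
\label{eq:dQ}
d(\hat Q_i,Q_i)=\norm{(I-\hat Q_i)U^\star_i}_F\le\norm{(I-\hat Q_i)L^\star_i}_F=\norm{(I-\hat Q_i)D_i}_F\le\norm{D_i}_F .
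\end{equation}

\emph{The first competitor is the truth.} Optimality gives $\sum_i\norm{E_i-D_i}_F^2\le\sum_i\norm{E_i}_F^2$. By the triangle inequality and \eqref{eq:noiseF},
\begin{equation}
\label{eq:comp1}
\frac1N\sum_i\norm{D_i}_F^2\le4\theta\tau^2 .
\end{equation}
Using \eqref{eq:misalign}, then $\hat P\preceq\hat Q_i$, then \eqref{eq:dQ}, we get
\[
\theta\,d(\hat P,P)^2=\theta\tr\bigl(\hat P(I-P)\bigr)
\le\frac1N\sum_i\tr\bigl(\hat Q_i(I-Q_i)\bigr)
=\frac1N\sum_id(\hat Q_i,Q_i)^2\le4\theta\tau^2 .
\]
Thus $d(\hat P,P)\le2\tau$.

\emph{The second competitor changes one source.} Replace $\hat L_i$ by $\hat PL^\star_{i,g}+L^\star_{i,l}$ and keep the other fits. This is admissible in the unconstrained problem, with a basis of the range of $\hat P$ as the global factor. The new fit has error $D_i'=-(I-\hat P)PL^\star_i$, so $\norm{D_i'}_F\le\kappa\,d(\hat P,P)\le2\kappa\tau$. Optimality gives $\norm{E_i-D_i}_F\le\norm{E_i-D_i'}_F$, and hence
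\begin{equation}
\label{eq:comp2}
\norm{D_i}_F\le\norm{D_i'}_F+2\sqrt\theta\,\tau\le4\kappa\tau\qquad\text{for every } i.
\end{equation}

By \eqref{eq:dQ} and the triangle inequality, $d(\hat Q_i-\hat P,P_i)\le4\kappa\tau+2\tau\le6\kappa\tau$. Lemma~\ref{lem:proj} now supplies orthonormal bases $\hat U_g$ and $\hat U_{i,l}$ of the ranges of $\hat P$ and $\hat Q_i-\hat P$ such that $\hat U_i=[\hat U_g,\hat U_{i,l}]$ satisfies
\begin{equation}
\label{eq:Uop}
\norm{\hat U_i-U^\star_i}\le\sqrt{2(2\tau)^2+2(6\kappa\tau)^2}\le9\kappa\tau .
\end{equation}

\paragraph{Step 2: The right factors solve a regression.}
Let $\hat V_i=[\hat V_{i,g},\hat V_{i,l}]=\hat L_i^T\hat U_i$. Then $\hat L_i=\hat U_i\hat V_i^T$, so these factors also form a global minimizer. With the orthonormal matrix $\hat U_i$ fixed, the unique optimal right factor is $Y_i^T\hat U_i$. Since $V^\star_i=L_i^{\star T}U^\star_i$, it follows that
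\[
\hat V_i-V^\star_i=L_i^{\star T}(\hat U_i-U^\star_i)+E_i^T\hat U_i .
\]
We have $\norm{L^\star_i}\le\kappa$ and, by \eqref{eq:incoh}, $\rn{L_i^{\star T}}\le m\kappa$. So \eqref{eq:noiseR} and \eqref{eq:Uop} give
\begin{equation}
\label{eq:V}
\norm{\hat V_i-V^\star_i}\le10\kappa^2\tau,\qquad \rn{\hat V_i-V^\star_i}\le10m\kappa^2\tau .
\end{equation}
As $10\kappa^2\tau\le\frac12$, the singular values of $\hat V_i$ lie in $[\frac12,\frac32\kappa]$, and $\rn{\hat V_i}\le\frac32m\kappa$.

In particular, $\sigma_r(\hat L_i)\ge\frac12$. The left factors of the original minimizer therefore have full column rank, and its global factor spans the range of $\hat P$. By the orthogonality constraint, its components are $\hat L_{i,g}=\hat P\hat L_i=\hat U_g\hat V_{i,g}^T$ and $\hat L_{i,l}=\hat U_{i,l}\hat V_{i,l}^T$.

\paragraph{Step 3: Each row of the left factors solves a regression.}
Fix a row index $j$, and set
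\[
u=(\hat U_g-H_g)^Te_j,\qquad
u_i=(\hat U_{i,l}-H_{i,l})^Te_j,\qquad
y_i=E_i^Te_j-(\hat V_i-V^\star_i)U_i^{\star T}e_j .
\]
By \eqref{eq:incoh}, \eqref{eq:noiseR}, and \eqref{eq:V}, we have $\norm{y_i}\le b:=11m\kappa^2\tau/\sqrt{n_1}$.

Row $j$ of the $i$th residual is the transpose of $y_i-\hat V_{i,g}u-\hat V_{i,l}u_i$. In the unconstrained problem, row $j$ of the left factors can be changed freely without affecting any other row of the residuals. Hence $(u,u_1,\dots,u_N)$ solves the linear least-squares problem
\[
\min_{a,a_1,\dots,a_N}\ \sum_i\norm{y_i-\hat V_{i,g}a-\hat V_{i,l}a_i}^2 .
\]
The fitted vector of a regression is an orthogonal projection of the response, so it is no longer than the response. Applied to the whole problem, this gives
\[
\frac N4\norm u^2\le\sum_i\norm{\hat V_{i,g}u+\hat V_{i,l}u_i}^2\le\sum_i\norm{y_i}^2\le Nb^2,
\]
so $\norm u\le2b$. Applied to the regression for $u_i$ alone, with $u$ fixed, it gives
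\[
\tfrac12\norm{u_i}\le\norm{\hat V_{i,l}u_i}\le\norm{y_i-\hat V_{i,g}u}\le b+3\kappa b\le4\kappa b .
\]
Row $j$ of $\hat U_i-U^\star_i$ thus has length at most $\sqrt{4+64}\,\kappa b\le9\kappa b$. Since $j$ was arbitrary,
\begin{equation}
\label{eq:Urow}
\rn{\hat U_i-U^\star_i}\le99m\kappa^3\tau .
\end{equation}

\paragraph{Step 4: From rows to entries.}
Write $D_i=(\hat U_i-U^\star_i)\hat V_i^T+U^\star_i(\hat V_i-V^\star_i)^T$. By \eqref{eq:rownorm}, \eqref{eq:V}, and \eqref{eq:Urow},
\[
\bar n\,\norm{D_i}_\infty\le99m\kappa^3\tau\cdot\tfrac32m\kappa+m\cdot10m\kappa^2\tau\le160m^2\kappa^4\tau=\bar nKs .
\]
The errors of the two components have the same expression, with each factor restricted to its first $r_1$ or its last $r_2$ columns. Deleting columns does not increase $\rn{\cdot}$, so the same bound holds for them. \qed

\section{Conclusion}

The convergence of \TCMF\ follows from two comparisons and two regressions. The comparisons use misalignment to locate the column spaces, and the regressions use incoherence to bound each entry. Sparsity serves only to make the rows and columns of the perturbation short.

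Like the original theorem, ours takes an $\epsilon$-optimal inner solver as given. We have not determined the best dependence of $\alpha$ on $\theta$, $r$, or $\kappa$.

\appendix

\section{A Wider Range of Sparsity}
\label{app:wider}

The Frobenius bound \eqref{eq:noiseF} is used only in the two comparisons. Using the operator norm there gives a stronger result.

\begin{proposition}
Theorem~\ref{thm:main} remains true with $\rmin=2K\beta$, where $\beta=\max\{\alpha\sqrt{2r},\ \sqrt{\alpha\theta}/m\}$. In particular, the condition $\rmin<1$ holds whenever $\alpha\le10^{-6}\sqrt\theta/(\kappa^8\mu^2r^{3/2})$.
\end{proposition}

\begin{proof}
Only Step~2 of Section~\ref{sec:theorem} changes. There $E_i$ is $\alpha$-sparse with $\norm{E_i}_\infty\le2\lambda_t$. It suffices to obtain the conclusion of Lemma~\ref{lem:key} with $s=2\beta\lambda_t$, which satisfies $Ks=\rmin\lambda_t\le\lambda_1$. Normalize and define $\tau=\bar ns/\sqrt\theta$ as before.

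The operator norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. Hence
\[
\norm{E_i}\le2\alpha\bar n\lambda_t\le\frac{\sqrt\theta\,\tau}{\sqrt{2r}},\qquad
\max\{\rn{E_i},\rn{E_i^T}\}\le2\sqrt\alpha\,\bar n\lambda_t\le m\tau .
\]
So \eqref{eq:noiseR} holds. Moreover, $|\langle E_i,D\rangle|\le\sqrt{2r}\,\norm{E_i}\norm D_F\le\sqrt\theta\,\tau\norm D_F$ for every $D$ of rank at most $2r$, including $D_i$ and $D_i'$. Expanding the squares in the two comparisons gives
\[
\sum_i\norm{D_i}_F^2\le2\sqrt\theta\,\tau\sum_i\norm{D_i}_F,\qquad
\norm{D_i}_F^2-\norm{D_i'}_F^2\le2\sqrt\theta\,\tau\bigl(\norm{D_i}_F+\norm{D_i'}_F\bigr).
\]
The first inequality implies \eqref{eq:comp1} by Cauchy--Schwarz, and the second implies \eqref{eq:comp2}. The rest of Section~\ref{sec:lemma} is unchanged. The last claim follows from
\[
2K\beta=320\kappa^4\max\bigl\{\alpha\mu^2r^{3/2}\sqrt{2/\theta},\ \mu\sqrt{\alpha r}\bigr\}.\qedhere
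\]
\end{proof}

\section{Two Examples}
\label{app:examples}

Take $N=2$, $r_1=r_2=1$, and $S^\star_i=0$, with $n_1$ and $n_2$ divisible by $4$. Let $h,h_1,h_2$ be orthonormal vectors with entries $\pm n_1^{-1/2}$, and let $w,w'$ be orthonormal vectors with entries $\pm n_2^{-1/2}$. Both examples have $L^\star_{i,g}=hw^T$ and $\theta=\frac12$.

\paragraph{The rank must be $r$.}
Let $L^\star_{i,l}=h_iw^T$, so that $L^\star_i$ has rank one. The reflection $R$ in the hyperplane orthogonal to $h-h_1-h_2$ fixes each $h+h_i$ and moves $h$. The vectors $Rh,Rh_1,Rh_2$ are orthonormal and $\sqrt3$-incoherent. They generate the same data with a different global component, so no algorithm can recover that component.

\paragraph{The factor $\sqrt{n_1}$ is needed for large $\epsilon$.}
Let $L^\star_{i,l}=h_iw'^T$. Then $\mu=\kappa=1$ and $\lambda_1=2/\bar n$. Take $\epsilon=1/\bar n$, $\rho=\frac14$, and $\alpha$ small. By \eqref{eq:thmS}, $\hat S_{i,t}=0$ in every epoch, so the truth minimizes \eqref{eq:inner}.

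The components $\frac12(h+e_1)w^T$ and $\frac12(h-e_1)w^T$ are feasible, because $h+e_1\perp h-e_1$. Their sum $hw^T$ is within $\epsilon$ of each $L^\star_i$, so \JIMF\ may return them in every epoch. Their global error is at least $\frac12(\sqrt{n_1}-1)\epsilon$. Any valid constant $C_{g,2}$ is therefore at least $\frac12(\sqrt{n_1}-1)$ on this instance.

The example also shows that the components of an $\epsilon$-optimal point need not be within $\epsilon$ of those of a minimizer. The original proof passes from one to the other by the triangle inequality. Step~3 of Section~\ref{sec:theorem} supplies the argument needed at that point.

\section{Auxiliary Lemma}

We include the proof of the following standard fact for completeness.

\begin{lemma}
\label{lem:proj}
Let $A$ and $B$ be orthogonal projectors of rank $k$, and let $d(A,B)=\norm{A-B}_F/\sqrt2$. Then
\[
d(A,B)^2=\tr\bigl(A(I-B)\bigr)=\norm{(I-A)B}_F^2 .
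\]
For every orthonormal basis $H$ of the range of $B$, there is an orthonormal basis $\hat H$ of the range of $A$ with $\norm{\hat H-H}_F^2\le2d(A,B)^2$.
\end{lemma}

\begin{proof}
All three quantities in the display equal $k-\tr(AB)$. By the polar decomposition, we can rotate any orthonormal basis of the range of $A$ to one for which $C=\hat H^TH$ is symmetric and positive semidefinite. The eigenvalues of $C$ lie in $[0,1]$, and $\tr C^2=\tr(AB)$. Hence $\norm{\hat H-H}_F^2=2(k-\tr C)\le2(k-\tr C^2)=2d(A,B)^2$.
\end{proof}

\end{document}
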